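# A SHARP SOLVABILITY CONDITION AND PERTURBED PROXIMAL POINT ALGORITHMS FOR LIPSCHITZ SET-VALUED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider generalized set-valued mixed variational inequalities in a real Hilbert space. The data are strongly monotone and Lipschitz continuous along suitable selections, and the resolvent depends on the unknown with Lipschitz constant $\mu$. The set-valued mappings have closed values, which need not be convex or bounded. We compute a number $\kappa$ from the remaining constants and prove that a solution exists whenever $\mu<\kappa$. For $\mu\ge\kappa$ and dimension at least two, we construct a problem without solutions. For $\mu<\kappa$ we also give a linearly convergent algorithm and a perturbed proximal point algorithm with memory. The latter converges strongly to a solution if the approximate resolvents converge pointwise and the errors tend to zero, whether or not they are summable.

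*Key words and phrases:* mixed variational inequality, set-valued mapping, resolvent operator, sharp condition, nonsummable errors.

## 1. Introduction

Variational inequalities go back to Stampacchia [19]. In a mixed variational inequality the constraint is replaced by a convex function, and the resolvent of its subdifferential takes the place of the projection. Hassouni and Moudafi [8] based a perturbed algorithm on this resolvent. Their method was carried over to set-valued problems by Ding [6], Noor, Noor and Rassias [13], Agarwal, Huang and Cho [2], and others.

Jeong [9] treated the inclusion
$$-N(u,v)\in\partial\phi(\cdot,x)(g(x)),\qquad u\in T(x),\quad v\in A(x).$$
Here $g$ is $\lambda$-strongly monotone and $\sigma$-Lipschitz. The operator $N$ is $\alpha$-strongly monotone with respect to $T$ and has Lipschitz constants $\beta,\gamma$ in its two arguments. The mappings $T,A$ have Lipschitz constants $\delta,\eta$, and the resolvent with parameter $\rho$ is $\mu$-Lipschitz in $x$. Jeong obtained existence and convergence under conditions which ensure that
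$$\mu+2\sqrt{1-2\lambda+\sigma^2}+\sqrt{1-2\rho\alpha+\rho^2\beta^2\delta^2}+\rho\gamma\eta<1. \tag{1.1}$$
His Lipschitz condition forces $T$ and $A$ to be single-valued (see Remark 2.1).

Better conditions are known for the quasi-variational inequality with $g=I$, $\gamma=0$ and a single-valued operator with Lipschitz constant $L=\beta\delta$. Noor and Oettli [14] required $\mu<1-\sqrt{1-\alpha^2/L^2}$, and Nesterov and Scrimali [12] relaxed this to $\mu<\alpha/L$. Wachsmuth [20] showed that the last bound is sharp, and in [21] he treated translates of a maximal monotone operator. For set-valued contractions, solutions are usually constructed by Nadler's selection rule [11]; see Reich and Zaslavski [15] for inexact versions. In that setting, the theorems known to us which give convergence of the whole sequence to a solution need summable errors.

In this paper, we determine the exact range of constants for Jeong's problem. Write $t_+=\max\{t,0\}$, and put
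$$a=\arccos\frac{\lambda}{\sigma},\qquad b=\arccos\frac{\alpha}{\beta\delta},$$
$$\kappa=\min_{0\le\psi\le\pi/2}\Big[\sigma^2\big(\sin(\psi-a)\big)_+^2+\rho^2\big(\beta\delta\cos(\psi+b)-\gamma\eta\big)_+^2\Big]^{1/2}. \tag{1.2}$$
Our assumptions (H1)–(H4), stated in Section 2, are weaker than those of [9] and allow both $T$ and $A$ to be truly set-valued. Under them we prove the following.

1. If $\mu<\kappa$, a solution exists, and an algorithm with one resolvent evaluation per step converges to a solution linearly (Theorem 3.2).
2. If $\mu\ge\kappa$ and the dimension is at least two, some problem with these constants has no solution (Theorem 3.3). Hence $\mu<\kappa$ is implied by every sufficient condition that involves only these constants and is valid in the plane.
3. If $\mu<\kappa$, a perturbed algorithm converges strongly to a solution, provided that the approximate resolvents converge pointwise and the errors tend to zero (Theorem 3.4). The solution need not be unique and the errors need not be summable. This algorithm stores its previous pass and uses $n$ resolvent evaluations in its $n$th pass.

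For quasi-variational inequalities the exact condition becomes a bound on a sum of four angles (Corollary 3.1), which contains the bound of [12] as a special case. Results that exploit more structure than these constants, such as a potential [20] or a monotone pair of operators [1], are not implied by ours.

Several ideas are borrowed. Our monotonicity assumption is a variant of the relaxed one-sided Lipschitz condition; see [4, 7, 16]. Increments of operators are recorded by subsets of the complex plane, as in the scaled relative graphs of Ryu, Hannah and Yin [17]. The descent direction comes from separating a convex set from the origin, as in Clarke's inverse function theorem [5]. The counterexample extends the planar one in [20]. The way in which the perturbed algorithm revises its choices is modelled on the finite injury method of computability theory [18].

## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space. Let $N:H\times H\to H$ and $g:H\to H$ be mappings, and let $T,A:H\to2^H$ have nonempty closed values. Let $\phi:H\times H\to\mathbb R\cup\{+\infty\}$ be such that every $\phi(\cdot,x)$ is proper, convex and lower semicontinuous. The *generalized set-valued mixed variational inequality* asks for $x\in H$, $u\in T(x)$ and $v\in A(x)$ such that
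$$\langle N(u,v),y-g(x)\rangle+\phi(y,x)\ge\phi(g(x),x),\qquad\forall y\in H. \tag{2.1}$$

**Special cases**

(1) If $\phi$ does not depend on its second argument, (2.1) is the problem of [13].

(2) If $N(u,v)=u-v$, it is the problem of [6].

(3) If $\phi(\cdot,x)$ is the indicator function $I_{K(x)}$ of a nonempty closed convex set $K(x)$, it is the quasi-variational inequality
$$g(x)\in K(x),\qquad\langle N(u,v),y-g(x)\rangle\ge0,\quad\forall y\in K(x). \tag{2.2}$$

DEFINITION 2.1. For a fixed $\rho>0$, we write $J_x=(I+\rho\,\partial\phi(\cdot,x))^{-1}$ for the *resolvent operator*.

We use the following standard facts; see [3].

LEMMA 2.1. *The operator $J_x$ is single-valued and defined on all of $H$. The point $J_x(z)$ minimizes $p\mapsto\rho\phi(p,x)+\frac12\|p-z\|^2$. Both $J_x$ and $2J_x-I$ are nonexpansive.*

Throughout, the constants satisfy $0<\lambda\le\sigma$; $\ \alpha,\beta,\delta,\eta,\rho>0$; $\ \alpha\le\beta\delta$; and $\gamma,\mu\ge0$. Our assumptions are as follows.

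**(H1)** For all $x,x'\in H$,
$$\langle g(x)-g(x'),x-x'\rangle\ge\lambda\|x-x'\|^2,\qquad\|g(x)-g(x')\|\le\sigma\|x-x'\|.$$

**(H2)** For all $u,u'\in T(H)$ and $v,v'\in A(H)$,
$$\|N(u,v)-N(u',v')\|\le\beta\|u-u'\|+\gamma\|v-v'\|.$$

**(H3)** For all $x,x'\in H$, $u\in T(x)$ and $v\in A(x)$, there exist $u'\in T(x')$ and $v'\in A(x')$ such that
$$\|u'-u\|\le\delta\|x'-x\|,\qquad\|v'-v\|\le\eta\|x'-x\|,$$
$$\langle N(u',v)-N(u,v),x'-x\rangle\ge\alpha\|x'-x\|^2.$$

**(H4)** For all $x,x',z\in H$, $\ \|J_x(z)-J_{x'}(z)\|\le\mu\|x-x'\|$.

DEFINITION 2.2. A pair $(u',v')$ as in (H3) is called a *continuation* of $(u,v)$ from $x$ to $x'$.

REMARK 2.1. In [9] the inequalities of (H3) are required for all $u'\in T(x')$ and $v'\in A(x')$. Taking $x'=x$ shows that $T$ and $A$ are then single-valued.

Another customary assumption is that $T$ and $A$ are Lipschitz in the Hausdorff metric, with the monotonicity inequality holding for all $u'\in T(x')$. This gives (H3) after an arbitrarily small increase of $\delta$ and $\eta$. Since $\kappa$ is continuous in the constants, the condition $\mu<\kappa$ survives the increase. Under that assumption, however, $N(T(\cdot),v)$ is still single-valued, as Liu and Li [10] observed.

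Assumption (H3) has no such consequence. Take $H=\mathbb C$, $N(u,v)=u+\gamma v$, $0<\varepsilon<1$ and
$$T(x)=\{x+\varepsilon y:\ y^2=|x|\,x\}.$$
The map $x\mapsto y$ preserves moduli and halves angles. Hence the conditions on $T$ hold with $\alpha=1-\varepsilon$ and $\delta=1+\varepsilon$, although $T$ has no continuous selection.

We regard $\mathbb C$ as a real Hilbert space with $\langle G,F\rangle=\operatorname{Re}(\overline GF)$. Define
$$\mathcal G=\{G\in\mathbb C:\operatorname{Re}G\ge\lambda,\ |G|\le\sigma\},$$
$$\mathcal F=\{F_1+F_2:\operatorname{Re}F_1\ge\alpha,\ |F_1|\le\beta\delta,\ |F_2|\le\gamma\eta\},$$
$$\Lambda=\sigma+\rho(\beta\delta+\gamma\eta).$$
Both sets are compact, convex and invariant under conjugation, and $|G\pm\rho F|\le\Lambda$ on $\mathcal G\times\mathcal F$.

LEMMA 2.2. (i) *For $\nu=e^{i\psi}$ with $0\le\psi\le\pi/2$,*
$$\min_{G\in\mathcal G}|\langle G,i\nu\rangle|=\sigma(\sin(\psi-a))_+,\qquad\min_{F\in\mathcal F}|\langle F,\nu\rangle|=(\beta\delta\cos(\psi+b)-\gamma\eta)_+.$$
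*Consequently*
$$\kappa=\min\Big\{\big(\langle G,i\nu\rangle^2+\rho^2\langle F,\nu\rangle^2\big)^{1/2}:\ G\in\mathcal G,\ F\in\mathcal F,\ |\nu|=1\Big\}. \tag{2.3}$$

(ii) *If $\kappa>0$, then*
$$|G+\rho F|-|G-\rho F|\ge2\kappa,\qquad\forall G\in\mathcal G,\ F\in\mathcal F. \tag{2.4}$$
*In particular $\kappa\le\Lambda/2$.*

PROOF. (i) For $G\in\mathcal G$ we have
$$-\langle G,i\nu\rangle=\operatorname{Re}G\,\sin\psi-\operatorname{Im}G\,\cos\psi\ge\lambda\sin\psi-\sqrt{\sigma^2-\lambda^2}\cos\psi=\sigma\sin(\psi-a),$$
with equality at $G=\sigma e^{ia}$. At $G=\lambda$ the left side is nonnegative. Its values form an interval, so the first formula follows.

In the same way, $\langle F,\nu\rangle\ge\beta\delta\cos(\psi+b)-\gamma\eta$, with equality at $F=\beta\delta e^{-ib}-\gamma\eta\nu$, and $\langle\alpha,\nu\rangle\ge0$. This gives the second formula. Both minima are unchanged when $\nu$ is replaced by $-\nu$ or $\bar\nu$, and (2.3) follows.

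(ii) If $\langle G,F\rangle=0$ for some pair, then $\nu=G/|G|$ in (2.3) gives $\kappa=0$. Since $\langle\lambda,\alpha\rangle>0$ and $\mathcal G\times\mathcal F$ is connected, we have $\langle G,F\rangle>0$ for all pairs.

Let $\sigma_1\ge\sigma_2$ be the singular values of the real linear map $\nu\mapsto(\langle G,i\nu\rangle,\rho\langle F,\nu\rangle)$. Computing its Frobenius norm and determinant gives
$$\sigma_1^2+\sigma_2^2=|G|^2+\rho^2|F|^2,\qquad\sigma_1\sigma_2=\rho\langle G,F\rangle.$$
Hence $\sigma_1\pm\sigma_2=|G\pm\rho F|$. The left side of (2.4) therefore equals $2\sigma_2$, and $\sigma_2\ge\kappa$ by (2.3). ∎

We give $H\times H$ its Hilbert norm. For $w=(w_1,w_2)\in H\times H$, put $w^\pm=w_1\pm w_2$, so that
$$\|w^+\|^2+\|w^-\|^2=2\|w\|^2.$$

DEFINITION 2.3. Choose a two-dimensional subspace $V\subset H$ containing $w_1$ and $w_2$, and identify it isometrically with $\mathbb C$. Let $D(w)$ be the element of least norm in the compact convex set
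$$W=\{Gw_1+\rho Fw_2:\ G\in\mathcal G,\ F\in\mathcal F\}\subset V.$$
If $\dim H=1$, we identify $H$ with the real axis of $V=\mathbb C$. Then $W$ is invariant under conjugation, so again $D(w)\in H$.

Finding $D(w)$ is a planar problem that involves only $w$ and the constants.

LEMMA 2.3. *If $\kappa>0$, then*
$$\|D(w)\|\ge\kappa\|w^+\|-\tfrac{\Lambda}{2}\big(\|w^-\|-\|w^+\|\big)_+. \tag{2.5}$$
*Suppose further that $D(w)\ne0$ and $d=D(w)/\|D(w)\|$. If $\xi,\zeta_1,\zeta_2\in H$ satisfy*
$$\langle\xi,d\rangle\ge\lambda,\quad\|\xi\|\le\sigma,\quad\langle\zeta_1,d\rangle\ge\alpha,\quad\|\zeta_1\|\le\beta\delta,\quad\|\zeta_2\|\le\gamma\eta, \tag{2.6}$$
*then*
$$\langle w_1,\xi\rangle+\rho\langle w_2,\zeta_1+\zeta_2\rangle\ge\|D(w)\|. \tag{2.7}$$

PROOF. We have $2(Gw_1+\rho Fw_2)=(G+\rho F)w^++(G-\rho F)w^-$. The norm of this vector is at least
$$\big(|G+\rho F|-|G-\rho F|\big)\|w^+\|-|G-\rho F|\big(\|w^-\|-\|w^+\|\big),$$
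so (2.5) follows from (2.4).

By (2.6), the orthogonal projections of $\xi$ and $\zeta_1+\zeta_2$ onto $V$ have the form $Gd$ and $Fd$ with $G\in\mathcal G$ and $F\in\mathcal F$. Thus the left side of (2.7) equals $\langle\overline Gw_1+\rho\overline Fw_2,d\rangle$. The first entry of this inner product belongs to $W$. Since $D(w)$ is the projection of $0$ onto $W$, every $y\in W$ satisfies $\langle y,d\rangle\ge\|D(w)\|$. ∎

## 3. Main Results

We first rewrite (2.1) as an equation with one auxiliary variable and describe the algorithms. We then prove existence, sharpness and convergence under perturbations.

Call $s=(x,z,u,v)\in H^4$ a *state* if $u\in T(x)$ and $v\in A(x)$, and let $\Sigma$ be the set of states. On $H^4$ we use the norm $\|x\|+\|z\|+\|u\|+\|v\|$. Define the *residual* $r:\Sigma\to H\times H$ by
$$r(s)=\big(g(x)-J_x(z),\ \ \rho N(u,v)+z-J_x(z)\big),$$
and put $Z=\{s\in\Sigma:r(s)=0\}$.

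THEOREM 3.1. *Let $u\in T(x)$ and $v\in A(x)$. Then $(x,u,v)$ solves (2.1) if and only if $(x,z,u,v)\in Z$ for some $z$, and in that case $z=g(x)-\rho N(u,v)$. Under* (H1)–(H4), *the set $\Sigma$ is closed and $r$ is continuous.*

PROOF. Inequality (2.1) says that $-N(u,v)\in\partial\phi(\cdot,x)(g(x))$. As in [9, Theorem 3.1], this is equivalent to $g(x)=J_x(g(x)-\rho N(u,v))$. On the other hand, $r(s)=0$ says that $g(x)=J_x(z)$ and $z=g(x)-\rho N(u,v)$. This proves the equivalence.

If states $s_j$ converge to $(x,z,u,v)$, then (H3) gives $\operatorname{dist}(u_j,T(x))\le\delta\|x_j-x\|\to0$. Hence $u\in T(x)$, and likewise $v\in A(x)$. Continuity of $r$ follows from (H1), (H2), (H4) and Lemma 2.1. ∎

Suppose now that $\mu<\kappa$, and set
$$\omega=\kappa-\mu,\qquad q=\sqrt{1-\frac{\omega^2}{36\Lambda^2}},\qquad\ell=\frac{\omega\max\{1+\delta+\eta,\ \Lambda\}}{12\Lambda^2}.$$
By Lemma 2.2, $0<\omega\le\Lambda/2$ and $\mu<\Lambda/2$.

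DEFINITION 3.1. Let $s=(x,z,u,v)\in\Sigma$ and $w\in H\times H$, and put $t=\omega\|w\|/(12\Lambda^2)$. A *successor of $s$ along $w$* is a state $s'$ obtained as follows. If $w=0$, then $s'=s$. For $w\ne0$ there are two cases.

(a) If $\|w^-\|\le(1+\omega/\Lambda)\|w^+\|$, then $s'=(x',z,u',v')$, where
$$x'=x-t\,\frac{D(w)}{\|D(w)\|}$$
and $(u',v')$ is any continuation of $(u,v)$ from $x$ to $x'$.

(b) Otherwise $s'=(x,z+h,u,v)$, where $h=\Lambda t\,w^-/\|w^-\|$.

In case (a) we have $w^+\ne0$, and (2.5) gives
$$\|D(w)\|\ge(\mu+\omega/2)\|w^+\|>0. \tag{3.1}$$
So successors always exist.

**Algorithm 3.1**

Choose $s_0\in\Sigma$. For $n=0,1,2,\dots$, let $s_{n+1}$ be any successor of $s_n$ along $r(s_n)$.

For the perturbed algorithm, let $\phi_n(\cdot,x)$ be proper, convex and lower semicontinuous, with resolvent $J^n_x=(I+\rho\,\partial\phi_n(\cdot,x))^{-1}$. Let $r_n$ be defined like $r$, with $J^n_x$ in place of $J_x$, and let $e_{n,k}\in H\times H$ be errors. Write $\Pi_R$ for the projection of $H\times H$ onto the closed ball of radius $R$ about $0$, and put
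$$\theta=\frac{1+q}{2},\qquad\tau=\frac{1-q}{4}.$$
The idea is to keep each earlier step until a new measurement shows that it was based on an inaccurate residual.

**Algorithm 3.2**

Choose $s_0\in\Sigma$. Pass $n=1,2,\dots$ produces states $s_{n,0}=s_0,s_{n,1},\dots,s_{n,n}$ and records $w_{n,0},\dots,w_{n,n-1}$. For the levels $k=0,\dots,n-1$ in turn, do the following.

1. Compute $\widehat w_{n,k}=r_n(s_{n,k})+e_{n,k}$.
2. Say that level $k$ is *retained* in pass $n$ if $k\le n-2$, all lower levels have been retained in this pass, and
$$\|\widehat w_{n,k}-w_{n-1,k}\|\le\tau\theta^k.$$
In this case set $w_{n,k}=w_{n-1,k}$ and $s_{n,k+1}=s_{n-1,k+1}$.
3. If level $k$ is not retained, set $w_{n,k}=\widehat w_{n,k}$. Let $s_{n,k+1}$ be any successor of $s_{n,k}$ along $\Pi_{B_n\theta^k}(w_{n,k})$, where $B_n=1+\|w_{n,0}\|$.

The output of pass $n$ is $s_{n,n}$.

Both algorithms rest on the next estimate, in which $w$ need not be the residual of $s$.

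LEMMA 3.1. *Assume* (H1)–(H4) *and $\mu<\kappa$. If $s'$ is a successor of $s$ along $w$, then*
$$\|s'-s\|\le\ell\|w\|,\qquad\|r(s')\|\le q\|w\|+\|r(s)-w\|. \tag{3.2}$$

PROOF. We may assume $w\ne0$. The length $\|s'-s\|$ is at most $(1+\delta+\eta)t$ in case (a) and equals $\Lambda t$ in case (b). This gives the first inequality.

Put $\Delta=r(s')-r(s)$. We claim that
$$\langle w,\Delta\rangle\le-\tfrac13\,\omega t\|w\|,\qquad\|\Delta\|\le2\Lambda t. \tag{3.3}$$

*Case* (a). Let $d=D(w)/\|D(w)\|$, so that $x-x'=td$. Put
$$\xi=\frac{g(x)-g(x')}{t},\qquad e=\frac{J_x(z)-J_{x'}(z)}{t},$$
$$\zeta_1=\frac{N(u,v)-N(u',v)}{t},\qquad\zeta_2=\frac{N(u',v)-N(u',v')}{t}.$$
By (H1)–(H3) these vectors satisfy (2.6), and by (H4) we have $\|e\|\le\mu$. Moreover
$$\Delta=-t\big(\xi-e,\ \rho(\zeta_1+\zeta_2)-e\big).$$
Hence $\|\Delta\|\le t(\Lambda+2\mu)\le2\Lambda t$. By (2.7) and (3.1),
$$\langle w,\Delta\rangle\le-t\big(\|D(w)\|-\mu\|w^+\|\big)\le-\tfrac12\,\omega t\|w^+\|.$$
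Since $\|w^-\|\le\frac32\|w^+\|$, we have $2\|w\|^2\le\frac{13}{4}\|w^+\|^2$, and so $\|w^+\|\ge\frac23\|w\|$. This proves (3.3).

*Case* (b). Put $h'=2\big(J_x(z+h)-J_x(z)\big)-h$. By Lemma 2.1, $\|h'\|\le\|h\|=\Lambda t$. We have
$$\Delta=\tfrac12\big(-h-h',\ h-h'\big),$$
so $\|\Delta\|^2=\frac12(\|h\|^2+\|h'\|^2)\le\Lambda^2t^2$. Also
$$\langle w,\Delta\rangle=-\tfrac12\big(\langle w^-,h\rangle+\langle w^+,h'\rangle\big)\le-\tfrac12\Lambda t\big(\|w^-\|-\|w^+\|\big).$$
In this case $\|w^-\|\ge\|w\|$ and
$$\|w^-\|-\|w^+\|\ge\frac{\omega}{\Lambda+\omega}\|w^-\|\ge\frac{2\omega}{3\Lambda}\|w\|.$$
So (3.3) holds again.

From (3.3) and the choice of $t$,
$$\|w+\Delta\|^2\le\|w\|^2-\tfrac23\omega t\|w\|+4\Lambda^2t^2=q^2\|w\|^2.$$
Since $r(s')=(w+\Delta)+(r(s)-w)$, the second inequality of (3.2) follows. ∎

THEOREM 3.2. *Assume* (H1)–(H4) *and $\mu<\kappa$. Then problem (2.1) has a solution. Every sequence generated by Algorithm 3.1 converges strongly to some $s^*\in Z$, with*
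$$\|s_n-s^*\|\le\frac{\ell\,q^n}{1-q}\|r(s_0)\|. \tag{3.4}$$
*In particular,*
$$\operatorname{dist}(s,Z)\le\frac{\ell}{1-q}\|r(s)\|,\qquad\forall s\in\Sigma. \tag{3.5}$$
*If $T$ and $A$ are single-valued, the solution is unique.*

PROOF. Lemma 3.1 with $w=r(s_n)$ gives $\|r(s_n)\|\le q^n\|r(s_0)\|$ and $\|s_{n+1}-s_n\|\le\ell q^n\|r(s_0)\|$. Thus $\{s_n\}$ is a Cauchy sequence, and its limit $s^*$ satisfies (3.4). By Theorem 3.1, $s^*\in Z$ and (2.1) is solvable. Taking $n=0$ in (3.4) gives (3.5).

Now let $T$ and $A$ be single-valued. Suppose that $(x,z,u,v)$ and $(x',z',u',v')$ belong to $Z$, with $t=\|x-x'\|>0$. Then $(u',v')$ is necessarily a continuation of $(u,v)$. Put $d=(x-x')/t$, define $\xi,\zeta_1,\zeta_2$ as in the proof of Lemma 3.1, and let $\zeta=\zeta_1+\zeta_2$. Then (2.6) holds, and
$$z-z'=t(\xi-\rho\zeta),\qquad(2J_x-I)(z)-(2J_{x'}-I)(z')=t(\xi+\rho\zeta).$$
Lemma 2.1 and (H4) give
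$$\|\xi+\rho\zeta\|\le\|\xi-\rho\zeta\|+2\mu. \tag{3.6}$$

Define $\chi:H\to\mathbb C$ by $\chi(y)=\langle y,d\rangle+i\|y-\langle y,d\rangle d\|$. This map preserves norms and is nonexpansive. Hence $G=\chi(\xi)\in\mathcal G$ and $F=\overline{\chi(\zeta)}\in\mathcal F$. The Cauchy–Schwarz inequality in $d^\perp$ gives $\langle G,F\rangle\le\langle\xi,\zeta\rangle$, and therefore
$$|G+\rho F|\le\|\xi+\rho\zeta\|,\qquad|G-\rho F|\ge\|\xi-\rho\zeta\|.$$
With (2.4) and (3.6) this yields $\kappa\le\mu$, a contradiction. So $x=x'$, and then $u=u'$ and $v=v'$. ∎

Next we show that the condition $\mu<\kappa$ cannot be weakened.

THEOREM 3.3. *Let $\dim H\ge2$, and let the constants satisfy $\mu\ge\kappa$. Then there are single-valued affine mappings $g,N,T,A$ and a function $\phi$ satisfying* (H1)–(H4) *for which (2.1) has no solution.*

PROOF. Write $H=\mathbb C\oplus H_0$ as an orthogonal sum, and write $x=x_1+x_0$ accordingly. Choose $G$, $F=F_1+F_2$ and $\nu$ which attain the minimum in (2.3). Put
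$$E=\langle G,i\nu\rangle\,i\nu+\rho\langle F,\nu\rangle\,\nu,\qquad c(x)=(\operatorname{Re}x_1)\,E.$$
Then $|E|=\kappa\le\mu$. Let $P$ be the orthogonal projection onto the hyperplane $K=\{p\in H:\langle p,i\nu\rangle=0\}$. For a vector $y\in\mathbb C$ to be chosen below, define
$$g(x)=Gx_1+\lambda x_0-y,\qquad T(x)=\{\delta x\},\qquad A(x)=\{\eta x\},$$
$$N(u,v)=\frac{F_1u_1+\alpha u_0}{\delta}+\frac{F_2v_1}{\eta}-\frac{y}{\rho},$$
$$\phi(p,x)=I_K(p-c(x))-\frac{1}{\rho}\langle c(x),p\rangle.$$
The definitions of $\mathcal G$ and $\mathcal F$ give (H1)–(H3). By Lemma 2.1, $J_x(z)$ is the projection of $z+c(x)$ onto $c(x)+K$. Thus
$$J_x(z)=Pz+c(x),$$
and (H4) holds.

By Theorem 3.1, any solution satisfies
$$(I-P)g(x)+\rho PN(\delta x,\eta x)-c(x)=0.$$
The component of this equation in $\mathbb C$ is $Sx_1=y$, where
$$Sx_1=\langle Gx_1,i\nu\rangle\,i\nu+\rho\langle Fx_1,\nu\rangle\,\nu-(\operatorname{Re}x_1)\,E.$$
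The real linear map $S:\mathbb C\to\mathbb C$ does not depend on $y$, and it vanishes at $x_1=1$. Hence it is not surjective. For $y$ outside its range, (2.1) has no solution. ∎

REMARK 3.1. For single-valued data, (1.1) makes the map $x\mapsto x-g(x)+J_x(g(x)-\rho N(Tx,Ax))$ a contraction [9]. Theorem 3.3 therefore shows that (1.1) implies $\mu<\kappa$, so Theorem 3.2 contains the existence theorem of [9].

To see that the gain is strict, let $\gamma=0$, $L=\beta\delta$ and $a+b<\pi/2$. Then
$$2\kappa=\sqrt{\sigma^2+\rho^2L^2+2\sigma\rho L\cos(a+b)}-\sqrt{\sigma^2+\rho^2L^2-2\sigma\rho L\cos(a+b)}.$$
Indeed, $\kappa>0$, and the minimum in (1.2) is attained for some $\psi\in[a,\pi/2-b]$. It is thus realized in (2.3) by $G=\sigma e^{ia}$ and $F=Le^{-ib}$. So $\kappa$ is the singular value $\sigma_2$ of this pair, computed in the proof of Lemma 2.2.

For $\lambda=\alpha=4/5$ and $\sigma=\beta=\delta=\rho=1$ we get $\kappa=1/5$. In this case the term $2\sqrt{1-2\lambda+\sigma^2}$ in (1.1) already exceeds $1$.

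For problem (2.2) the resolvent is the projection $P_{K(x)}$ for every $\rho$, so we are free to choose $\rho$. In the next statement we put $\arcsin t=\pi/2$ for $t>1$.

COROLLARY 3.1. *Assume* (H1)–(H3), *and suppose that $\|P_{K(x)}(z)-P_{K(x')}(z)\|\le\mu\|x-x'\|$ for all $x,x',z\in H$. If*
$$\arccos\frac{\lambda}{\sigma}+\arccos\frac{\alpha}{\beta\delta}+\arcsin\frac{\gamma\eta}{\beta\delta}+\arcsin\frac{\mu}{\sigma}<\frac{\pi}{2}, \tag{3.7}$$
*then $\mu<\kappa$ for all sufficiently large $\rho$, and (2.2) has a solution. If (3.7) fails and $\dim H\ge2$, some problem (2.2) with these constants has no solution.*

PROOF. Put $\psi_0=\pi/2-b-\arcsin(\gamma\eta/(\beta\delta))$. If (3.7) holds, choose $\psi_1$ with
$$a+\arcsin(\mu/\sigma)<\psi_1<\psi_0.$$
For $\psi_1\le\psi\le\pi/2$ we have $\sigma\sin(\psi-a)\ge\sigma\sin(\psi_1-a)>\mu$. For $0\le\psi\le\psi_1$ we have
$$\beta\delta\cos(\psi+b)-\gamma\eta\ge\beta\delta\cos(\psi_1+b)-\gamma\eta>0.$$
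Hence $\kappa>\mu$ for large $\rho$, and Theorem 3.2 applies.

If (3.7) fails, take $\psi=\max\{\psi_0,0\}$ and $\nu=e^{i\psi}$. By Lemma 2.2(i) there are $G\in\mathcal G$ and $F\in\mathcal F$ with $|\langle G,i\nu\rangle|\le\mu$ and $\langle F,\nu\rangle=0$. Repeat the construction of Theorem 3.3 with these $G,F,\nu$, and put $K(x)=c(x)+K$. Now $c(x)\perp K$, so $P_{K(x)}(z)=Pz+c(x)$. The same equation $Sx_1=y$ results, and it is unsolvable for a suitable $y$. ∎

For $g=I$ and $\gamma=0$, condition (3.7) reduces to the bound $\mu<\alpha/(\beta\delta)$ of [12].

We turn to the perturbed algorithm. In contrast with [9, Theorem 3.4], the resolvents $J^n_x$ are not assumed to be Lipschitz in $x$.

THEOREM 3.4. *Assume* (H1)–(H4) *and $\mu<\kappa$. Suppose that*
$$\lim_{n\to\infty}J^n_x(z)=J_x(z)\quad\text{for all }x,z\in H,\qquad\lim_{n\to\infty}e_{n,k}=0\quad\text{for each fixed }k.$$
*Then the outputs $s_{n,n}$ of Algorithm 3.2 converge strongly to a state $(x^*,z^*,u^*,v^*)\in Z$. In particular, $(x^*,u^*,v^*)$ solves (2.1).*

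*Moreover, let $\varepsilon_n=\max_{k<n}\|\widehat w_{n,k}-r(s_{n,k})\|$. Whenever $\varepsilon_n\le\tau$,*
$$\operatorname{dist}(s_{n,n},Z)\le\frac{3\ell\,(2+\|r(s_0)\|)}{1-q}\,\max\Big\{\theta^n,\ \frac{\varepsilon_n}{\tau}\Big\}. \tag{3.8}$$

PROOF. Write $\overline w_{n,k}=\Pi_{B_n\theta^k}(w_{n,k})$. If level $k$ is retained in pass $n$, then $B_n$, $s_{n,k}$, $w_{n,k}$ and $s_{n,k+1}$ are the same as in pass $n-1$. By induction on $n$, the state $s_{n,k+1}$ is therefore always a successor of $s_{n,k}$ along $\overline w_{n,k}$. Lemma 3.1 gives $\|s_{n,k+1}-s_{n,k}\|\le\ell B_n\theta^k$, whence
$$\|s_{n,n}-s_{n,m}\|\le\frac{\ell B_n\theta^m}{1-\theta},\qquad0\le m\le n. \tag{3.9}$$
By construction we also have
$$\|w_{n,k}-\widehat w_{n,k}\|\le\tau\theta^k,\qquad0\le k<n. \tag{3.10}$$

*Step 1. Let $1\le m\le n$, and suppose that*
$$\|\widehat w_{n,k}-r(s_{n,k})\|\le\tau\theta^k\qquad\text{for }0\le k<m. \tag{3.11}$$
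*Then $\|r(s_{n,k})\|\le B_n\theta^k$ for $0\le k\le m$.*

By (3.10) and (3.11), $\|w_{n,k}-r(s_{n,k})\|\le2\tau\theta^k$ for $k<m$. In particular $\|r(s_0)\|\le\|w_{n,0}\|+2\tau\le B_n$, which is the assertion for $k=0$.

Suppose that the assertion holds for some $k<m$. Then the nonexpansive map $\Pi_{B_n\theta^k}$ fixes $r(s_{n,k})$, so $\|\overline w_{n,k}-r(s_{n,k})\|\le2\tau\theta^k$. Using Lemma 3.1, $B_n\ge1$ and $q+2\tau=\theta$, we obtain
$$\|r(s_{n,k+1})\|\le qB_n\theta^k+2\tau\theta^k\le B_n\theta^{k+1}.$$

*Step 2. Each level is retained in all sufficiently late passes.*

We argue by induction on the level $k$. Suppose that all levels below $k$ are retained in every pass $n\ge n_0$, where $n_0\ge k+2$. (For $k=0$ this holds trivially.) Then $s_{n,k}$ equals a fixed state $\bar s_k$ for $n\ge n_0$. The convergence hypotheses, applied at this one state, give $\widehat w_{n,k}\to r(\bar s_k)$. Choose $n_1\ge n_0$ such that
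$$\|\widehat w_{n,k}-r(\bar s_k)\|\le\tfrac12\tau\theta^k,\qquad n\ge n_1.$$
If level $k$ is retained in every pass $n\ge n_1$, there is nothing more to prove. Otherwise it fails to be retained in some pass $n_2\ge n_1$, and then $w_{n_2,k}=\widehat w_{n_2,k}$. For all $n>n_2$ we have $\|\widehat w_{n,k}-w_{n_2,k}\|\le\tau\theta^k$. By induction on $n$, the record $w_{n_2,k}$ is kept and level $k$ is retained in every pass $n>n_2$.

*Step 3. Convergence.*

By Step 2, $B_n$ is eventually equal to a constant $B$. For each $k$, the state $s_{n,k}$ is eventually equal to $\bar s_k$, and $\widehat w_{n,k}\to r(\bar s_k)$.

Fix $m\ge1$. Then (3.11) holds for all large $n$. Step 1 and (3.9) give
$$\|r(\bar s_m)\|\le B\theta^m,\qquad\limsup_{n\to\infty}\|s_{n,n}-\bar s_m\|\le\frac{\ell B\theta^m}{1-\theta}.$$
Since $m$ is arbitrary, $\{s_{n,n}\}$ is a Cauchy sequence, and its limit $s^*$ is also the limit of $\{\bar s_m\}$. By Theorem 3.1, $s^*\in\Sigma$ and $r(s^*)=0$.

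*Step 4. The estimate* (3.8).

Let $\varepsilon_n\le\tau$, and let $m$ be the largest integer in $\{1,\dots,n\}$ with $\varepsilon_n\le\tau\theta^{m-1}$. Then (3.11) holds, and $\theta^m\le\max\{\theta^n,\varepsilon_n/\tau\}$. Also $B_n\le1+\|r(s_0)\|+2\tau\le2+\|r(s_0)\|$. By (3.9), Step 1 and (3.5),
$$\operatorname{dist}(s_{n,n},Z)\le\Big(\frac1{1-\theta}+\frac1{1-q}\Big)\ell B_n\theta^m=\frac{3\ell B_n\theta^m}{1-q}.$$
This gives (3.8) and completes the proof. ∎

REMARK 3.2. Theorem 3.4 does not hold for the usual perturbed iteration
$$x_{n+1}=x_n-g(x_n)+J_{x_n}\big(g(x_n)-\rho N(u_n,v_n)\big)+e_n. \tag{3.12}$$
There are two separate reasons.

First, (3.12) may diverge for $\mu<\kappa$ even without errors. Take $H=\mathbb R$, $g=3I$, $T=A=I$, $N(u,v)=u$ and $\phi(\cdot,x)=I_{\{0\}}$. Then $\mu=0<\kappa$, but $x_{n+1}=-2x_n$.

Second, suppose that (1.1) holds and that the selections obey Nadler's rule, that is, $\|v_{n+1}-v_n\|$ is at most the Hausdorff distance between $A(x_{n+1})$ and $A(x_n)$. Even then, nonsummable errors can destroy convergence. Take
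$$H=\mathbb R,\quad g=T=I,\quad\phi=0,\quad\rho=1,\quad N(u,v)=u-v,\quad A(x)=\big[\tfrac x2-1,\tfrac x2+1\big].$$
The left side of (1.1) equals $1/2$, and (3.12) reads $x_{n+1}=v_n+e_n$. Let $t_n\in(0,1]$ be any sequence with $t_n\to0$ and $\sum t_n=\infty$. Put
$$x_0=0,\qquad e_n=(-1)^nt_n,\qquad v_n=\tfrac14\sin(t_0+\dots+t_{n-1}),$$
with $v_0=0$. Then $|x_n|\le5/4$, so $v_n\in A(x_n)$. Moreover $|x_{n+1}-x_n|\ge t_n$, and hence
$$|v_{n+1}-v_n|\le\tfrac14t_n\le\tfrac12|x_{n+1}-x_n|.$$
Thus Nadler's rule is obeyed, yet every point of $[-1/4,1/4]$ is a cluster point of $\{x_n\}$.
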